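# Minimax off-policy evaluation in average-reward MDPs from a single trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of off-policy evaluation (OPE) in average-reward Markov decision processes (MDPs) whose rewards and feature dynamics are linear up to an error $\varepsilon$. The data are one trajectory of length $T$. Let $H$ bound the bias span of the target policy, let $L$ bound the leverage of the features under the behavior policy, and let $\kappa$ be the mixing time of the behavior policy. Once $T$ exceeds $L\kappa$ by a polylogarithmic factor, the minimax error at confidence $1-\delta$ is
$$\min\Big\{1,\ H\sqrt L\,\big(\sqrt{\ln(1/\delta)/T}+\varepsilon\big)\Big\}$$
up to absolute constants. A trajectory of length of order $L\kappa$ is also necessary. The rate has no additional factor of dimension, mixing time or $\ln T$, and it is attained in polynomial time without knowledge of $H$ or $\kappa$. This corrects and strengthens the bound of Lazić et al. (2020).

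## 1 Introduction

When a new policy cannot be tried on a running system, its performance must be predicted from the records of the policy already in use. For a system that never resets, the records form one dependent trajectory, and the quantity to predict is the long-run average reward.

Lazić et al. (2020) studied this problem for MDPs that are linear in $m$ known features. Their Theorem 3.2 states an error bound of order
$$C_\Phi^4\,\kappa\,\sigma_\pi^{-1/2}\sigma^{-2}\,\|w\|\sqrt{\ln(m/\delta)/T}.\tag{1}$$
Here $C_\Phi$ bounds the features and $w$ is the reward parameter. The numbers $\sigma$ and $\sigma_\pi$ bound from below the eigenvalues of the feature second moments under the behavior and target policies. None of these quantities measures how long the target policy remembers its initial state. We show that, for this reason, no estimator satisfies (1) under the stated assumptions. The bias span $H$ supplies the missing information.

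We prove an error bound of order $H\sqrt{L\ln(1/\delta)/T}$, where $L\le C_\Phi^2/\sigma$, together with a matching lower bound. The target policy need not mix or excite the features. The number of transitions needed for accuracy $\zeta$ is
$$\Theta\big(LH^2\zeta^{-2}\ln(1/\delta)\big)+\widetilde\Theta(L\kappa).$$
Thus the cost of dependent data is additive, and it involves neither $H$ nor $\zeta$. The sharpest related bounds we know (Duan and Wang, 2020; Amortila et al., 2026) concern episodic or discounted values and independent episodes or transitions. Their burn-in conditions and remainder terms depend on further condition numbers.

We also treat approximately linear dynamics, for which Lazić et al. proposed a method without an error bound. The optimal price of an approximation error $\varepsilon$ is $H\sqrt L\,\varepsilon$. If the whole transition kernel is approximately linear, the guarantee extends to arbitrary rewards.

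## 2 Preliminaries

**Problem definition.** The MDP has finite state and action spaces, whose sizes play no role, and transition kernel $P$. We observe $(s_t,a_t,r_t)_{t=1}^{T+1}$, generated by a behavior policy $\beta$ from an arbitrary initial distribution. Given the history up to $(s_t,a_t)$, the law of $(r_t,s_{t+1},a_{t+1})$ depends only on $(s_t,a_t)$. Rewards satisfy $|r_t|\le1$ and have conditional mean $r(s_t,a_t)$. We want to estimate the average reward $J_\pi$ of a known target policy $\pi$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, and $P_\pi$ for the state transition matrix of $\pi$.

**Stationary distributions and bias.** A Markov chain has *mixing constant* $\kappa\ge1$ if, from every starting point, its law after $n$ steps is within $2e^{-n/\kappa}$ of its stationary law in total variation. For the target policy we require only a solution $h$ of
$$h(s)+J_\pi=r(s,\pi)+(P_\pi h)(s).\tag{2}$$
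A solution exists whenever the average reward does not depend on the initial state, and in particular in every ergodic MDP. Let $H\ge1$ be an upper bound on $\max h-\min h$.

**Linear MDPs.** The known features $\phi(s,a)\in\mathbb R^d$ include a constant coordinate equal to one, so $d=m+1$. Let $\mathcal K$ be the convex hull of the vectors $\phi(s,\pi)$. We call the MDP *$\varepsilon$-linear*, for $\varepsilon\in[0,1]$, if there are a matrix $A$ and a vector $w$ such that for all $(s,a)$,
$$\sum_{s'}P(s'|s,a)\phi(s',\pi)-A\phi(s,a)\in\varepsilon(\mathcal K-\mathcal K),\qquad |r(s,a)-w^\top\phi(s,a)|\le\varepsilon.\tag{3}$$
The model of Lazić et al. has $\varepsilon=0$. The first condition holds if each $P(\cdot|s,a)$ is within $\varepsilon$ in total variation of the corresponding row of a kernel with exactly linear feature dynamics.

## 3 Off-policy evaluation

### 3.1 Estimation of the stationary feature mean

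Let $v_0=\phi(s,\pi)$ for any fixed state $s$. If $\varepsilon=0$, averaging $w^\top A^kv_0$ over order $K$ consecutive values of $k$ gives $J_\pi$ up to $O(H/K)$. We estimate each factor of $A^K$ from different transitions. Using $K$ consecutive blocks would require each block to have length about $L\kappa$, so we interleave the groups of transitions at random.

For $\delta\in(0,1/16)$ and a small absolute constant $c_0$, set
$$\ell=\lceil\log_2(T/\delta)\rceil,\quad p=\ln(1/\delta)+\varepsilon^2T,\quad B=4\lceil\ell^3/p\rceil,\quad G=\Big\lfloor\frac{c_0}{B}\sqrt{\frac{T}{Lp}}\Big\rfloor,\quad K=BG,$$
where $L$ is the bound in Assumption A2 below. If $G=0$, output $\widehat J_\pi=0$. Otherwise write $x_t=\phi(s_t,a_t)$ and $z_t=\phi(s_{t+1},\pi)$, and proceed as follows.

**Labels.** The first $\lfloor T/3\rfloor$ steps form a pilot sample. Let $S_0$ be the average of $x_tx_t^\top$ over them. Next come $B$ *epochs* $(t_{j-1},t_j]$, each of length $\lfloor T/(3B)\rfloor$. Epoch $j$ has label set $\Lambda_j=\{(j-1)G+1,\dots,jG\}$. The last $\lfloor T/3\rfloor$ steps have label set $\{*\}$. We call the epochs and this last part *segments*. Each time $t$ in a segment independently receives a uniform label $g_t$ from the segment's label set.

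**Weights.** Cut a segment of length $N$ with label set $\Lambda$ into $Q=10\ell$ consecutive *phases*, of fixed lengths $n_q\ge\frac N4(2^{-q}+Q^{-1})$. For $k\in\Lambda$, let
$$S_{k,q}=\frac{|\Lambda|}{n_q}\sum_{t\in\text{phase }q,\ g_t=k}x_tx_t^\top,\qquad R_{k,0}=I,\qquad R_{k,q}=(I-S_{k,q}S_0^{-1})R_{k,q-1}.$$
For $t$ in phase $q$, define
$$\psi_{t,k}^\top=\frac{|\Lambda|}{n_q}\,x_t^\top S_0^{-1}R_{k,q-1},\qquad \psi_t=\psi_{t,g_t}.$$
All weights are set to zero if $S_0$ is singular. Unlike a least-squares weight, $\psi_{t,k}$ depends only on $x_1,\dots,x_t$ and on labels before time $t$.

**Estimate.** Starting from $\hat v_0=v_0$, compute
$$\widehat A_k=\sum_{t:\,g_t=k}z_t\psi_t^\top,\quad \hat v_k=\widehat A_k\hat v_{k-1},\quad \hat e=\frac2K\sum_{k=K/2}^{K-1}\hat v_k,\quad \widehat J_\pi=\sum_{t:\,g_t=*}r_t\,\psi_t^\top\hat e.\tag{4}$$
Under condition (5) below, this takes $O(Td^2)$ arithmetic operations. The output is invariant under invertible linear changes of the features.

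### 3.2 OPE error analysis

We make three assumptions.

**Assumption A1** *(Behavior mixing).* The state-action chain of $\beta$ has stationary distribution $d_\beta$ and mixing constant $\kappa$.

**Assumption A2** *(Feature coverage).* The matrix $\Sigma=\mathbf E_{d_\beta}[\phi\phi^\top]$ is invertible, and $\phi(s,a)^\top\Sigma^{-1}\phi(s,a)\le L$ for all $(s,a)$.

**Assumption A3** *(Approximate linearity).* The MDP is $\varepsilon$-linear, and (2) has a solution of span at most $H$.

After rescaling rewards, the assumptions of Lazić et al. imply these with $\varepsilon=0$, $L=C_\Phi^2/\sigma$ and some finite $H$. Our condition on the trajectory length is
$$T\ge C_0L\kappa\,\ell^6\tag{5}$$
for an absolute constant $C_0$. The next lemma, proved in Appendix A, shows that the weights are small and almost unbiased.

**Lemma 3.1.** *Assume A1, A2, (5) and $G\ge1$, and use coordinates in which $\Sigma=I$. With probability at least $1-\delta/8$, in every segment and for all its times $t$ and labels $k$,*
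$$\|\psi_{t,k}\|\le\frac{C\sqrt L\,|\Lambda|}{N},\qquad\sum_{u:\,g_u=k}\psi_u\psi_u^\top\preceq\frac{C|\Lambda|}{N}I,\qquad\Big\|I-\sum_{u:\,g_u=k}x_u\psi_u^\top\Big\|\le2^{-10\ell}.$$

**Theorem 3.2** (Policy evaluation error). *There are absolute constants $c_0,C_0,C_J$ for which the following statements hold under A1–A3 and (5).*

*(a) With probability at least $1-\delta$,*
$$|\widehat J_\pi-J_\pi|\le C_J\,H\sqrt L\left(\sqrt{\frac{\ln(1/\delta)}{T}}+\varepsilon\right).$$

*(b) Suppose also that $\varepsilon=0$, that $P_\pi$ has stationary distribution $\mu_\pi$ and mixing constant $\kappa_\pi$, and that $T\ge C_0L\kappa_\pi^2\ell^8$. Let $e_\pi=\sum_s\mu_\pi(s)\phi(s,\pi)$ and $L_\pi=e_\pi^\top\Sigma^{-1}e_\pi\le L$. With probability at least $1-\delta$, the same estimate satisfies*
$$|\widehat J_\pi-J_\pi|\le C_J\,H\sqrt{L_\pi\ln(1/\delta)/T}.$$

The proof is in Appendices B and C. Each transition changes only one factor of the fitted product, so the product evolves as a martingale up to small bias terms. The main difficulty is that it is applied to features correlated with the last $\kappa$ or so transitions. Random labels make the effect of those transitions grow like $\sqrt\kappa$, which is what permits condition (5).

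**Corollary 3.3** (Arbitrary rewards). *Assume A1, A2, (2) and (5), and let $r_t=r(s_t,a_t)$ for any function with $|r|\le1$. Suppose the rows of $P$ are within $\varepsilon\le1/2$ in total variation of those of a kernel $P^\circ(s'|s,a)=\mu(s')^\top\phi(s,a)$. If $r$ is known, the bound of Theorem 3.2(a) is attainable with $2\varepsilon$ in place of $\varepsilon$. If $r$ is unknown, but $\beta$ is known and $\pi\le\rho\beta$, the same holds with $\max\{H,\rho\}$ in place of $H$.*

*Proof.* Replace $r_t$ by $r(s_{t+1},\pi)$. Its conditional mean is within $2\varepsilon$ of a linear function. The average reward is unchanged, and $P_\pi h$ solves the new equation (2). In the second case use $r_{t+1}\pi(a_{t+1}|s_{t+1})/(\rho\beta(a_{t+1}|s_{t+1}))$ and multiply the output by $\rho$. ∎

**Remark 1.** To compare with (1), let $\varepsilon=0$ and suppose that $A$ contracts the span of $\mathcal K-\mathcal K$ by a factor $\varrho<1$ in the norm $\|\Sigma_\pi^{-1/2}\cdot\|$. Here $\Sigma_\pi$ is the feature second moment under $\pi$. Summing the series for $h$ bounds its span by $2C_\Phi^2\sigma_\pi^{-1/2}\|w\|/(1-\varrho)$. For constant $\varrho$, part (a) is then smaller than (1) by a factor of order at least $C_\Phi\kappa\sigma^{-3/2}$.

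**Remark 2.** The estimator uses $L$, $\varepsilon$ and $\delta$. It does not use $H$, $\kappa$, $\kappa_\pi$ or $\beta$.

### 3.3 Lower bounds

The following theorem is proved in Appendix D.

**Theorem 3.4** (Minimax lower bound). *Let $L\ge64$, $H\ge8$, $\kappa\ge3$, $\varepsilon\in[0,1]$ and $\delta<1/16$. For every $T$ and every estimator, there is an ergodic MDP with two states, two actions and $d=2$ that satisfies A1–A3 and on which, with probability greater than $\delta$,*
$$|\widehat J_\pi-J_\pi|\ge\min\left\{\frac18,\ \frac{H\sqrt L}{128}\Big(\sqrt{\frac{\ln(1/\delta)}T}+\varepsilon\Big)\right\}.$$
*If $T\le L\kappa\ln(1/\delta)/16$, the right-hand side can be replaced by $1$.*

Thus Theorem 3.2(a) is optimal up to a constant, and (5) is optimal up to logarithmic factors.

**Remark 3.** Take $\varepsilon=0$, $L=64$ and $H=T$. The instances in the first part of the proof satisfy the assumptions of Lazić et al. with $m=1$, $C_\Phi=\sqrt2$, $\kappa=3$, $\sigma=1/32$, $\sigma_\pi=1/2$ and $\|w\|=1$. Their maximum-entropy program is feasible, because the true stationary distribution satisfies its constraint. Yet the error is at least $1/8$ for all large $T$, so (1) cannot hold as stated. In their Appendix C, the series $\sum_i(1+\alpha)^{-i}$ is bounded by $1+\alpha$. It equals $(1+\alpha)/\alpha$, and their $\alpha$ is of order $T^{-1/2}$.

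## 4 Related work

**Linear OPE.** Estimating $J_\pi$ through the stationary feature mean is the approach of Lazić et al. (2020), which builds on Duan and Wang (2020). For horizon $n$ and independent episodes, Duan and Wang require order $Ln^3$ transitions, multiplied by a condition number. Our $L_\pi$ is the stationary version of their restricted $\chi^2$ coefficient, and our first hard family resembles their two-state example.

Amortila et al. (2026) analyze discounted LSTDQ with independent transitions under value realizability, which is weaker than linear feature dynamics. Their population bound has a dimension-free leading term, with a burn-in and remainder depending on $d$ and on the least singular value of the LSTD matrix. Their empirical bound has a factor $\sqrt d$.

**Average reward.** Zhang et al. (2021) give convergent off-policy gradient methods for independent samples. Gabbianelli et al. (2024) and Lee and Ryu (2025) study offline policy optimization with function approximation. The bias span is an established complexity measure for tabular MDPs (Zurek and Chen, 2024; Zurek et al., 2025). With a tabular generative model the sample complexity is linear in $H$, whereas Theorem 3.4 shows that it is quadratic here.

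**Dependent data.** Mixing times are known to affect only lower-order terms in tabular Q-learning (Li et al., 2022), realizable regression (Ziemann and Tu, 2022) and well-specified on-policy evaluation (Li et al., 2023). The analyses of value estimation use a contraction, which our fitted model need not have.

**Techniques.** Using fresh data for each Bellman step is classical (Munos and Szepesvári, 2008), as is the martingale analysis of products of independent matrices (Huang et al., 2022). Our weights are a batched form of the decorrelation of Deshpande et al. (2018). The dyadic decomposition comes from the Rademacher–Menshov inequality, and Lemma B.1 is a vector form of an inequality of Bercu and Touati (2008). Amplification of approximation error by linear extrapolation was studied by Lattimore et al. (2020).

## 5 Conclusion and future work

We have found the minimax error of average-reward OPE with approximately linear features up to constants, and the trajectory length at which it takes effect up to logarithms. Several questions remain. The powers of $\ell$ are probably not optimal, and we do not know whether the additional sample requirement in Theorem 3.2(b) is necessary. The estimator needs an upper bound on $\varepsilon$. We also do not know whether the least-squares or maximum-entropy estimates attain the same rate.

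## Broader impact

This work is theoretical and reports no experiments. Its lower bound carries a practical warning: a model error that is invisible in the data can be amplified by $H\sqrt L$, however long the trajectory is.

## A Proof of Lemma 3.1

The following conventions apply in Appendices A–C. The letters $C,c$ denote absolute constants that do not depend on $c_0$ or $C_0$. We first choose $c_0$ small and then $C_0$ large. We use coordinates with $\Sigma=I$, so that
$$\|\phi\|\le\sqrt L,\qquad d\le L\le T\le2^\ell,\qquad\|w\|\le2.$$
Let $\mathbf c$ be the vector with $\mathbf c^\top\phi\equiv1$. Then $\|\mathbf c\|=1$, and (3) gives $\mathbf c^\top A=\mathbf c^\top$. Put $\tau=\lceil12\kappa\ell\rceil$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\rho$, whose mean has spectrum in $[a,b]\subseteq[1/2,2]$. Then the sum has spectrum in $[0.95a,1.05b]$, except with probability $2de^{-c/\rho}$.

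*Proof.* Let $n$ be the length of the pilot sample or of a phase. Then $n\ge cT/(B\ell)$. Since $B\le8\ell^3$ and $K\le\sqrt{T/L}$, condition (5) makes both $n/\tau$ and $n/G$ larger than any prescribed multiple of $L\ell$.

The first $\tau$ of these $n$ steps contribute at most $\tau L/n\le1/100$ in norm to the average of $x_tx_t^\top$. Split the other steps into residue classes modulo $\tau$. By A1, each class is within $2Te^{-\tau/\kappa}$ in total variation of an independent sample from $d_\beta$. Applying the Chernoff bound to each class shows that the average over all $n$ steps is within $1/10$ of $I$.

Given the trajectory, $S_{k,q}$ is a sum of independent matrices of norm at most $GL/n$, and its mean is that average. Apply the Chernoff bound again. A union bound over at most $T$ classes and $T$ pairs $(k,q)$ shows that, with probability at least $1-\delta/8$, the matrix $S_0$ and all $S_{k,q}$ are within $1/5$ of $I$.

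On this event $\|I-S_{k,q}S_0^{-1}\|\le1/2$, so $\|R_{k,q}\|\le2^{-q}$. The first claim follows from $n_q\ge2^{-q}N/4$. The other two follow from
$$\sum_{g_u=k}\psi_u\psi_u^\top=\sum_q\frac{|\Lambda|}{n_q}R_{k,q-1}^\top S_0^{-1}S_{k,q}S_0^{-1}R_{k,q-1}\preceq\frac{C|\Lambda|}{N}\sum_q2^{-q}I$$
and
$$\sum_{g_u=k}x_u\psi_u^\top=\sum_q(R_{k,q-1}-R_{k,q})=I-R_{k,Q}.\qquad∎$$

## B Model error

Throughout this appendix, $G\ge1$.

### B.1 Preliminaries

For martingale differences $D_t$ in a Euclidean space and a time interval $I$, write
$$D[I]=\sum_{t\in I}D_t,\qquad V[I]=\sum_{t\in I}\big(\|D_t\|^2+\mathbf E_{t-1}\|D_t\|^2\big).$$
For matrix-valued differences we use the Frobenius norm.

**Lemma B.1.** *For bounded martingale differences and $\nu,x>0$,*
$$\Pr\big(\exists t:\ \|D[1,t]\|^2\ge4\nu x,\ V[1,t]\le\nu\big)\le e^{1-x}.$$

*Proof.* The function $f(y)=(1+\lambda^2\|y\|^2)^{1/2}$ satisfies $\|\nabla f\|\le\lambda$ and $\nabla^2f\preceq\lambda^2I$. With $W=\langle\nabla f(D[1,t-1]),D_t\rangle$, it follows that
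$$f(D[1,t])-f(D[1,t-1])-\lambda^2\|D_t\|^2\le W-W^2/2.$$
For every real $W$ we have $e^{W-W^2/2}\le1+W+W^2/2$. Hence $\exp(f(D[1,t])-\lambda^2V[1,t])$ is a supermartingale starting at $e$. Apply the maximal inequality with $\lambda^2=x/\nu$. ∎

Call the sequence *regular up to time $u$* if
$$\|D[I]\|^2\le96\,\ell\,(V[I]+T^{-4})\quad\text{for all intervals }I\subseteq[1,u]\text{ with }V[I]\le e^T.$$
Apply Lemma B.1 from each starting time, with $x=12\ell$ and $\nu=2^nT^{-4}$ for $0\le n\le2T$. This shows that regularity up to time $T$ fails with probability at most $(\delta/T)^{10}$.

We also need a dyadic identity. For a process $F$ and $I=(u,u']$, write $F[I]=F(u')-F(u)$. For each $n\ge0$ with $2^n<|I|$, cut $I$ into consecutive blocks of length $2^n$, the last possibly shorter. Pair the first block with the second, the third with the fourth, and so on. Let $\mathcal P_n$ be the set of these pairs $(I^-,I^+)$. There are at most $\ell$ levels $n$, and $|\mathcal P_n|\le|I|/2^n$. The binary expansion of $t-1-u$ gives
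$$F(t-1)=F(u)+\sum_n\sum_{\mathcal P_n}\mathbf 1\{t\in I^+\}\,F[I^-],\qquad t\in I.\tag{6}$$

### B.2 The fitted products

**Accumulated reward.** Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, and let $y^\circ$ denote the first $d$ coordinates of $y\in\mathbb R^{d+1}$. Define
$$U(v,\alpha)=\Big(Av,\ \alpha+\frac{\sqrt L}{H}(w-J_\pi\mathbf c)^\top v\Big),\qquad\mathcal B=\{y:\|U^ny\|\le1\text{ for }0\le n\le K\}.$$
The set $\mathcal B$ is convex and symmetric. With $\theta=12\sqrt L$, we claim that
$$\mathcal K/\theta\subseteq\mathcal B/4.\tag{7}$$

Note that $\varepsilon K\le c_0\le1/5$. For any $f(s)=u^\top\phi(s,\pi)$, condition (3) gives $|u^\top A\phi(s,\pi)-P_\pi f(s)|\le2\varepsilon\|f\|_\infty$. Therefore $\|A^nv\|\le(1+2\varepsilon)^n\sqrt L\le2\sqrt L$ for $v\in\mathcal K$ and $n\le K$.

Next let $f_n(s)=\sum_{k<n}(w-J_\pi\mathbf c)^\top A^k\phi(s,\pi)$, and shift $h$ so that $\|h\|_\infty\le H/2$. By (2),
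$$\|f_{n+1}-h\|_\infty\le\|f_n-h\|_\infty+\varepsilon(1+2\|f_n\|_\infty).$$
Induction gives $\|f_n\|_\infty\le H+5\varepsilon nH\le2H$ for $n\le K$. Thus $\|U^nv\|\le3\sqrt L$ on $\mathcal K$, which proves (7).

**Test vectors.** Let $\mathcal F_t$ be generated by all labels, $(s_u,a_u)_{u\le t+1}$ and $(r_u)_{u\le t}$. Write
$$\xi_t=(z_t-Ax_t)/\theta=\xi'_t+\varepsilon\xi''_t,\qquad\xi_t'=(z_t-\mathbf E[z_t|\mathcal F_{t-1}])/\theta.$$
By (3) and (7), we can take $\xi_t',\xi_t''\in\mathcal B/2$, with $\xi''_t$ a function of $(s_t,a_t)$.

By Carathéodory's theorem, $\mathbf E[\xi_t'\xi_t'^\top|\mathcal F_{t-1}]$ is a convex combination of at most $d^2+1$ matrices $yy^\top$ with $y\in\mathcal B$. Fix such vectors for each $(s,a)$. Let $Y_t\subseteq\mathcal B$ list the vectors for $(s_t,a_t)$ together with $\xi_t,\xi_t',\xi_t''$. This list is a function of $(s_t,a_t,s_{t+1})$. For every $\mathcal F_{t-1}$-measurable matrix $M$,
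$$\mathbf E[\|M\xi'_t\|^2\mid\mathcal F_{t-1}]\le\max_{y\in Y_t}\|My\|^2.\tag{8}$$

Let $y_0=v_0/\theta$, and let $y_1,\dots,y_d$ be the columns of $A/\theta$. These vectors also lie in $\mathcal B$. Indeed $A\phi/\theta\in\mathcal B$ by (3) and (7), and $y_n=\mathbf E_{d_\beta}[\phi_nA\phi/\theta]$ with $\mathbf E_{d_\beta}|\phi_n|\le1$.

**Products.** Put $\chi_{t,k}=\theta\psi_{t,k}$ and $\chi_t=\theta\psi_t$. Define
$$U_k(t)=U+\sum_{u\le t:\,g_u=k}\xi_u\chi_u^\top,\qquad M_{i,b}(t)=U_b(t)\cdots U_{i+1}(t)\quad(0\le i<b\le K).$$
Set $M_{i,i}=I$, and $M_{i,b}=0$ for $b<i$. For $t$ in epoch $j$ and $k\in\Lambda_j$, let
$$Z_t^{k,b}=M_{k,b}(t-1)\,\xi_t\chi_{t,k}^\top.$$
Given a pair $(i,y)$, write $F_b(t)=M_{i,b}(t)y$. Only one factor changes at time $t$, so for $t$ in an epoch,
$$F_b(t)-F_b(t-1)=Z_t^{g_t,b}F_{g_t-1}(t-1).\tag{9}$$
Replacing the displayed factor $\xi_t$ in $Z_t^{k,b}$ by $\xi_t'$ gives the *martingale part* of $Z_t^{k,b}$, and likewise of (9). These are martingale differences for $(\mathcal F_t)$. All such sequences are extended by zero to other times.

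**A favorable event.** Let $\Omega$ be the event that the conclusions of Lemma 3.1 hold and that, for all indices, the following sequences are regular.

- **(R1)** The martingale part of (9). We require regularity up to time $T$ for $y\in\{y_0,\dots,y_d\}$, and up to time $t-\tau$ for each epoch time $t$ and each $y\in Y_t$. In the second case $V$ is computed for fixed $y$, and the random $y$ is substituted afterwards.
- **(R2)** The martingale part of $Z^{k,b}$, up to time $T$.
- **(R3)** For each $t$ in epoch $j$ and each $y\in Y_t$, the following sequence, indexed by $u$ in epoch $j$:
$$Z_u^{g_u,b}F_{g_u-1}(u-1)-\frac1G\sum_{k\in\Lambda_j}Z_u^{k,b}F_{k-1}(u-1).$$

In (R3) we use a second filtration, which knows the entire trajectory and reveals the labels in order. In this filtration $y$ is known at the start, and each $Z_u^{k,b}F_{k-1}(u-1)$ is known before $g_u$. So (R3) is a martingale difference sequence.

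For the second case of (R1), failure for a fixed $y$ is an $\mathcal F_{t-\tau}$-measurable event. Given $\mathcal F_{t-\tau}$, the law of $(s_t,a_t,s_{t+1})$ is within $2e^{-(\tau-1)/\kappa}\le(\delta/T)^{10}$ of a fixed law. Failure for a given entry of $Y_t$ therefore has probability at most $2(\delta/T)^{10}$. There are at most $CT^5$ sequences in total, so $\Pr(\Omega)\ge1-\delta/4$.

On $\Omega$, with $\eta=C_1LK/T$ for an absolute constant $C_1\ge1$,
$$\|\chi_{t,k}\|\le\eta,\qquad\sum_{t:\,g_t=k}\chi_t\chi_t^\top\preceq\eta I\qquad(1\le k\le K).\tag{10}$$
The definitions and (5) give
$$\eta\ge1/T,\quad\eta Kp\le C_1c_0^2,\quad\eta^2p\tau\ell^3\le C_1^2c_0^2,\quad\ell+\varepsilon^2T\le2\ell p,\quad\ell^3+\varepsilon^2T\le2Bp.\tag{11}$$

### B.3 Stability of the products

Call a time $t$ in epoch $j$ *good* if $\|M_{k,b}(t-1)y\|\le3$ for all $y\in Y_t$, all $k\in\Lambda_j$ and all $b$. For a pair $(i,y)$ with $y\in\mathcal B$, define the *energy*
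$$E[I]=\sum_{t\in I}\big(\chi_t^\top F_{g_t-1}(t-1)\big)^2.$$

Work on $\Omega$, and suppose all times in $I$ are good. By (8), the martingale part of (9) has $V[I]\le18E[I]$. By Cauchy–Schwarz, the remaining part sums to at most $3\varepsilon\sqrt{|I|E[I]}$ in norm. Expanding the product and using $y,\xi_t\in\mathcal B$ gives $\|F_b(t)\|\le(1+\eta)^T$, so $V[I]\le e^T$. Hence, wherever the martingale part is regular,
$$\|F_b[I]\|^2\le C(\ell+\varepsilon^2|I|)\,(E[I]+T^{-4}).\tag{12}$$

**Lemma B.2.** *Work on $\Omega$. Let $I=(t_{j-1},u]$ lie in epoch $j$ and consist of good times. Let $y\in\mathcal B$, and suppose the martingale parts of (9) for $(i,y)$ are regular up to time $u$. Then*
$$E[I]\le4\eta\sum_{k\in\Lambda_j}\|F_{k-1}(t_{j-1})^\circ\|^2+T^{-3}.$$

*Proof.* Insert (6) into the definition of $E[I]$. Minkowski's inequality and (10) give
$$\sqrt{E[I]}\le\Big(\eta\sum_{k\in\Lambda_j}\|F_{k-1}(t_{j-1})^\circ\|^2\Big)^{1/2}+\sum_n\Big(\eta\sum_{k\in\Lambda_j}\sum_{\mathcal P_n}\|F_{k-1}[I^-]\|^2\Big)^{1/2}.$$
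At each level the intervals $I^-$ are disjoint. By (12), the term of level $n$ is at most $C\sqrt{\eta G(\ell+\varepsilon^22^n)(E[I]+T^{-3})}$. By (11), the sum over levels is at most
$$C\sqrt{\eta G(\ell^3+\varepsilon^2T)(E[I]+T^{-3})}\le\tfrac14\sqrt{E[I]+T^{-3}}.$$
Square and rearrange. ∎

**Lemma B.3.** *On $\Omega$, every time in every epoch is good.*

*Proof.* Let $t$ lie in epoch $j$, and assume inductively that all earlier times in this epoch are good. Fix $i\in\Lambda_j$ and $y\in Y_t$. We must show that $\|F_b(t-1)\|\le3$ for all $b$. Put $u_0=\max\{t_{j-1},t-\tau\}$.

**Bounding the distant past.** For $b\ge i$ we have $F_b(t_{j-1})=U^{b-i}y$, which has norm at most one. If $u_0>t_{j-1}$, then (R1) and Lemma B.2 bound the energy of $(t_{j-1},u_0]$ by $5\eta G$. In either case, (11) and (12) give
$$\|F_b(u_0)\|\le1+C\sqrt{Bp\,\eta G}\le2.$$

**Bounding the recent past.** Let $\gamma=1/(\ell\sqrt\tau)$. We prove by induction on $b$ that
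$$\|F_b[I]\|\le\gamma\sqrt{|I|}\quad\text{for all intervals }I\subseteq(u_0,t-1].\tag{13}$$
This implies $\|F_b(u)\|\le3$ for $u_0\le u\le t-1$, as required. For $b\le i$ the process is constant. Assume (13) for all indices below $b$.

At a good time $u$ we have $\|Z_u^{k,b}\|_F\le3\eta$. On $I$, the martingale part of $Z^{k,b}$ has $V[I]\le18\eta^2|I|$, and the remaining part sums to at most $3\varepsilon\eta|I|$. By (R2) and (11),
$$\Big\|\sum_{u\in I}Z_u^{k,b}\Big\|\le\omega\sqrt{|I|},\qquad\omega=C\eta\sqrt{\ell p}.$$
The same bound holds on every subinterval of $I$.

Only labels $k\le b$ contribute, so the induction hypothesis applies to $F_{k-1}$. Using (6),
$$\Big\|\sum_{u\in I}Z_u^{k,b}F_{k-1}(u-1)\Big\|\le3\omega\sqrt{|I|}+\sum_n|\mathcal P_n|\,\omega\gamma2^n\le3\omega\sqrt{|I|}+\ell\omega\gamma|I|\le4\omega\sqrt{|I|}.$$
By (9), $F_b[I]$ equals the average of these sums over $k\in\Lambda_j$, plus the sum of (R3) over $I$. Each $Z_u^{k,b}F_{k-1}(u-1)$ has norm at most $9\eta$, so regularity bounds the latter sum by $C\eta\sqrt{\ell|I|}$. Thus $\|F_b[I]\|\le C\eta\sqrt{\ell p|I|}$. By the third inequality in (11), this is at most $\gamma\sqrt{|I|}$. ∎

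We now combine the epochs. Let $E_j$ be the energy of epoch $j$, and let $\mathcal E_j=E_1+\dots+E_j$.

**Lemma B.4.** *(i) On $\Omega$, $\|M_{i,b}(t_B)y_n\|\le C2^\ell$ for all $i,b,n$.*

*(ii) Take $(i,y)=(0,y_0)$. On $\Omega$, outside an event of probability at most $\delta/8$,*
$$\mathcal E_B\le41\eta K,\qquad\frac1K\sum_{k<K}\|F_k(t_B)\|^2\le10,\qquad\|F_{K/2}(t_B)\|,\ \|F_K(t_B)\|\le3.$$

*Proof.* (i) By Lemma B.3 and (12),
$$\|F_b(t_j)\|^2\le C(\ell+\varepsilon^2T)(1+\mathcal E_j).$$
Lemma B.2 then gives $1+\mathcal E_j\le(1+C\eta G\ell p)(1+\mathcal E_{j-1})$. So $1+\mathcal E_B\le e^{C\eta Kp\ell}\le2^\ell$. The claim follows because $\ell+\varepsilon^2T\le2^{\ell+1}$.

(ii) Set $\nu=800\eta K$. For the martingale part of (9) with index $b$, let $X_b$ be the maximum of $\|D[1,t]\|^2$ over times with $V[1,t]\le\nu$. Integrating the tail in Lemma B.1 gives $\mathbf Ee^{X_b/(8\nu)}\le4$. By Jensen's and Markov's inequalities, with probability at least $1-\delta/8$,
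$$\frac1K\sum_{b<K}X_b+X_{K/2}+X_K\le24\nu\ln(32/\delta)\le1.$$

Suppose $\mathcal E_j\le41\eta K$, which is true for $j=0$. Up to time $t_j$ we then have $V\le\nu$, and the non-martingale part of (9) sums to at most $3\varepsilon\sqrt{41T\eta K}\le1$. Therefore
$$\|F_b(t)\|\le2+\sqrt{X_b}\qquad(t\le t_j).$$
If $j<B$, Lemma B.2 applied to the first $j+1$ epochs gives
$$\mathcal E_{j+1}\le4\eta\sum_{b<K}(8+2X_b)+BT^{-3}\le41\eta K.$$
The induction reaches $j=B$, and all the claims follow. ∎

## C Proof of Theorem 3.2 (policy evaluation error)

*Proof.* If $p\le\ell^3$, then $B\le8\ell^3/p$, and (5) implies $G\ge1$. So $G=0$ can occur only when $B=4$ and $\sqrt{Lp/T}>c_0/4$. In that case $\varepsilon>0$, and (a) follows from $|J_\pi|\le1$.

Assume now that $G\ge1$, so that $K\ge\frac{c_0}2\sqrt{T/(Lp)}$. Take $(i,y)=(0,y_0)$ and work on the event of Lemma B.4. Define
$$A_k=A+\sum_{g_t=k}(z_t-Ax_t)\psi_t^\top,\qquad v_k=A_k\cdots A_1v_0=\theta F_k(t_B)^\circ,\qquad\bar e=\frac2K\sum_{k=K/2}^{K-1}v_k.$$
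The last coordinate of $F_b(t)$ is
$$\alpha_b(t)=\frac{\sqrt L}H\sum_{k<b}(w-J_\pi\mathbf c)^\top F_k(t)^\circ.\tag{14}$$
Since $\mathbf c^\top A_k=\mathbf c^\top$, we have $\mathbf c^\top v_k=1$. Hence
$$w^\top\bar e-J_\pi=\frac{24H}K\big(\alpha_K(t_B)-\alpha_{K/2}(t_B)\big).$$

**Bounding $\hat e-\bar e$.** We have $\widehat A_k=A_k-AR_{k,Q}$, and so
$$\hat v_b-v_b=-\sum_{k\le b}A_b\cdots A_{k+1}A\,R_{k,Q}\,\hat v_{k-1}.$$
Lemma B.4(i), applied to the columns of $A$, gives $\|A_b\cdots A_{k+1}A\|\le CL2^\ell$. Also $\|R_{k,Q}\|\le2^{-10\ell}$, $KL\le T$, and $\|v_k\|\le\theta\sqrt{10K}\le CT$ for $k<K$. Thus $\Delta=\max_{b<K}\|\hat v_b-v_b\|$ satisfies $\Delta\le C2^{-8\ell}(\Delta+T)$. It follows that $\|\hat e-\bar e\|\le1/T$.

**Bounding the reward error.** By (4),
$$\widehat J_\pi-w^\top\hat e=-w^\top R_{*,Q}\hat e+\sum_{g_t=*}\big(r(s_t,a_t)-w^\top x_t\big)\psi_t^\top\hat e+\sum_{g_t=*}\big(r_t-r(s_t,a_t)\big)\psi_t^\top\hat e.$$
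The first term is at most $\|\hat e\|/T$ in absolute value. Lemma 3.1 gives $\sum_{g_t=*}(\psi_t^\top\hat e)^2\le C\|\hat e\|^2/T$, so the second is at most $C\varepsilon\|\hat e\|$.

The vector $\hat e$ is $\mathcal F_{t_B}$-measurable, so the third term is a martingale. After normalizing by $\|\hat e\|$, Lemma B.1 bounds it by $C\|\hat e\|\sqrt{\ln(1/\delta)/T}$, outside an event of probability $\delta/8$. Altogether,
$$|\widehat J_\pi-J_\pi|\le\frac{24H}K\big|\alpha_K(t_B)-\alpha_{K/2}(t_B)\big|+C(1+\|\bar e\|)\sqrt{p/T}.\tag{15}$$

**Part (a).** By Lemma B.4(ii), the difference in (15) is at most $6$, and $\|\bar e\|\le C\sqrt L$. The lower bound on $K$ gives $|\widehat J_\pi-J_\pi|\le C_JH\sqrt{Lp/T}$, which proves (a).

**Part (b).** Now $p\le\ell$, $B\ge4\ell^2$ and $G\ge10\kappa_\pi\ell$. Put $\lambda=L_\pi/L$. Since $\mathbf c^\top e_\pi=1$, we have $L_\pi\ge1$ and $\lambda\ge1/T$.

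For $v\in\mathcal K$, mixing gives $\|A^nv-e_\pi\|\le4\sqrt Le^{-n/\kappa_\pi}$. Moreover $A\phi\in\mathcal K$ and
$$A^n-e_\pi\mathbf c^\top=\mathbf E_{d_\beta}[(A^n\phi-e_\pi)\phi^\top].$$
Hence $\|A^n-e_\pi\mathbf c^\top\|\le T^{-8}$ for $n\ge G$. For $b\ge jG$ we have $F_b(t_j)^\circ=A^{b-jG}v_{jG}/\theta$. Therefore
$$\|F_b(t_j)^\circ-e_\pi/\theta\|\le T^{-7}\qquad\text{for }b\ge(j+1)G.\tag{16}$$

Let $j\ge2$ and $k\in\Lambda_j$. Use (16) at time $t_{j-2}$ and (12) on epoch $j-1$ to get $\|F_{k-1}(t_{j-1})^\circ\|^2\le C\lambda+C\ell E_{j-1}$. Lemma B.2 and (11) then give
$$E_j\le C\eta G\lambda+E_{j-1}/2.$$
Since $E_1\le1$, $\eta G\lambda\ge T^{-2}$ and $B/4\ge\ell^2$, the total energy after time $t_*=t_{B/4}$ is at most $C\eta K\lambda$.

On $(t_*,t_B]$, each of the martingales $F_K$, $F_{K/2}$ and $\frac2K\sum_{k=K/2}^{K-1}F_k$ thus has $V\le C\eta K\lambda$. For the average this follows from convexity. By Lemma B.1, outside an event of probability $\delta/8$, all three increments are at most $C\sqrt{\eta K\lambda p}\le C\sqrt\lambda$.

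At time $t_*$, inequality (16) applies to every $b\ge K/2$. Since $(w-J_\pi\mathbf c)^\top e_\pi=0$, equation (14) gives $|\alpha_K(t_*)-\alpha_{K/2}(t_*)|\le T^{-4}$. Consequently
$$|\alpha_K(t_B)-\alpha_{K/2}(t_B)|\le C\sqrt\lambda,\qquad\|\bar e\|\le\|e_\pi\|+C\theta\sqrt\lambda\le C\sqrt{L_\pi}.$$
Substituting into (15) proves (b). The failure probabilities sum to less than $\delta$. ∎

## D Proof of Theorem 3.4 (minimax lower bound)

*Proof.* In all instances the actions are $0$ and $1$. The policy $\beta$ always takes action $0$, and $\pi$ always takes action $1$. The features are $\phi=(f,1)$ for a scalar function $f$, and the initial state is fixed.

**Statistical error.** Let the states be $\pm1$ and put $\lambda=2/\sqrt L\le1/4$. Set $f(s,1)=s$, $f(s,0)=\lambda s$ and $r_t=f(s_t,a_t)$. For $u\in[2/H,4/H]$, define
$$P_u(s'|s,a)=\tfrac12\Big(1+s'\big((1-u)f(s,a)+1/H\big)\Big).$$
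All transition probabilities are positive, and the MDP is exactly linear. Equation (2) holds with $J_\pi=1/(uH)\in[1/4,1/2]$ and $h(s)=s/u$, whose span is at most $H$. The target second moment has least eigenvalue $1-J_\pi\ge1/2$.

Under $\beta$, the stationary mean of $s$ is $H^{-1}/(1-(1-u)\lambda)\le1/6$. So $\lambda_{\min}(\Sigma)\ge\lambda^2/2$, and A2 holds because $\|\phi\|^2\le2$.

Let $\Pi_\beta$ be the behavior state-action kernel and let $\nu$ be any state-action distribution. The negative part of $\nu-d_\beta$ is supported on action $0$, where $|f|=\lambda$. Hence
$$\|(\nu-d_\beta)^\top\Pi_\beta\|_1=(1-u)\,|\mathbf E_\nu f-\mathbf E_{d_\beta}f|\le\tfrac{1+\lambda}2\|\nu-d_\beta\|_1\le e^{-1/3}\|\nu-d_\beta\|_1.$$
This is the mixing assumption of Lazić et al. with constant $3$, and it implies A1.

Take $u_0=2/H$ and $u_1=u_0+\Delta$ with $\Delta\le2/H$. The two average rewards differ by $\Delta/(Hu_0u_1)\ge H\Delta/8$. Under $\beta$, the conditional means of $s'$ differ by $\lambda\Delta$ and are at most $3/8$ in absolute value. Bounding the KL divergence of each step by its $\chi^2$ divergence shows that the trajectory laws satisfy
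$$\mathrm{KL}\le2T\lambda^2\Delta^2=8T\Delta^2/L.$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Choose $\Delta=\min\{2/H,\sqrt{L\ln(1/\delta)/(16T)}\}$. On one of the two instances, with probability at least $\sqrt\delta/4>\delta$, the error is at least
$$\frac{H\Delta}{16}=\min\Big\{\frac18,\ \frac H{64}\sqrt{\frac{L\ln(1/\delta)}T}\Big\}.$$

**Approximation error.** Now take $\Delta=\min\{2/H,\varepsilon\sqrt L\}$. Consider the MDP that follows $P_{u_0}$ on action $0$ and $P_{u_1}$ on action $1$. Its expected next feature differs from that of $P_{u_1}$ by at most $\lambda\Delta\le2\varepsilon$. Since $\mathcal K-\mathcal K=[-2,2]\times\{0\}$, this MDP is $\varepsilon$-linear.

It has the same data distribution as $P_{u_0}$, so A2 holds. After one step its behavior chain follows that of $P_{u_0}$, so A1 holds as well. Its average reward and bias are those of $P_{u_1}$. On this MDP or on $P_{u_0}$, the error is therefore at least $\min\{1/8,H\sqrt L\,\varepsilon/16\}$ with probability at least $1/2$. Taking the larger of the two lower bounds proves the first claim.

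**Trajectory length.** Let the states be $0$ and $1$, with $f(s,0)=s$ and $f(s,1)=1$. Put $\rho=e^{-1/\kappa}$ and $\mu=4/L$, and let
$$P(1|s,a)=\rho f(s,a)+(1-\rho)\mu.$$
The behavior chain contracts total variation by $\rho$, and its stationary probability of state $1$ is $\mu$. Also $\lambda_{\min}(\Sigma)\ge\det\Sigma/\operatorname{tr}\Sigma\ge\mu/2$. So A1 and A2 hold. The two reward functions $r=\pm f$ are linear, and they give $J_\pi=\pm1$ with $h=0$.

Start at state $0$. If $T\le L\kappa\ln(1/\delta)/16$, the trajectory stays there with probability
$$(1-(1-\rho)\mu)^T\ge e^{-8T/(L\kappa)}\ge\sqrt\delta.$$
On this event the two instances produce identical data. On one of them, the error is therefore at least $1$ with probability at least $\sqrt\delta/2>\delta$. ∎
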